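# Width and Labels Do Not Add Up: A Square-Root Barrier for Planning Against a Prophet

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Cristi and Oren, an agent walks through a directed acyclic graph with random edge values and competes with a prophet who sees all values in advance. Suppose that $k$ paths cover the nodes and that each edge carries at most $d$ capacitated labels. They guarantee a $\frac1{k(d+2)}$ fraction of the prophet's value, and they rule out any guarantee above $\frac1{k+1}$.

We show that labels have a cost that grows with the width. For all $k,d\ge1$ we construct polynomial-size instances on which the prophet beats every online algorithm by a factor of at least $k+\sqrt{kd}-d-1$. With one label per edge the factor is $k+\lfloor\sqrt k\rfloor$. Both statements hold up to an arbitrarily small additive error. In particular, no guarantee of the form $1/(k+f(d))$ exists.

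Conversely, on a graph with $n$ nodes the factor never exceeds $k+16\sqrt{kd}+O((d+\log n)\log n)$. Hence, for graphs of size polynomial in $k$ and for $1\le d\le k/\log^2k$, the optimal competitive ratio is $1/(k+\Theta(\sqrt{kd}))$. We also lower the impossibility bound for one path and one label from $4/9$ to $2/5$.

## 1 Introduction

In the prophet inequality problem, a decision maker (DM) sees independent nonnegative values one at a time and may keep one of them. Knowing only their distributions, she can secure half of the expected maximum, and no larger fraction in general [KS78, SC84]. Cristi and Oren [CO24] turned this problem into a model of planning, in which every decision also determines which opportunities the DM will see later.

**The Framework.** The DM walks from $s$ to $t$ in a directed acyclic graph. On reaching a node she learns the values of the edges leaving it. Edges may carry labels, and each label may be used only a limited number of times. We call the ratio between the prophet's expected value and the best online expected value the *gap* of the instance. A lower bound on the gap is an upper bound on the competitive ratio.

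There are two sources of difficulty. The *width* $k$, the number of paths needed to cover the nodes, limits what the DM can see. The number $d$ of labels per edge limits what she can take. The gap is at most $k(d+2)$, and it can approach $k+1$ without any labels [CO24]. For $k=d=1$ it can approach $9/4$ [CO24].

These bounds leave open how width and labels interact. The hard instance for width consists of rare jackpots on parallel branches. Placing $k-1$ such branches beside any instance of width one gives a gap of at most $k+d+1$. It is therefore natural to guess that the two costs add.

**Results: A Barrier for General Graphs.** Our main result (Theorem 3) refutes this guess. Up to an arbitrarily small additive error, there are instances of width $k$ whose gap is at least

- $k+\lfloor\sqrt k\rfloor$, for $d=1$;
- $k+\sqrt{kd}-d-1$, for every $d\ge1$;
- $k+\sqrt{kd}/6$, for $1\le d\le k$.

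The instances have polynomial size and unit capacities. They use correlation among edges leaving the same node, which the model allows.

The construction is a row of markets. In each market the prophet earns $B$ by using up a pool of labels, whereas the DM finds only a $1/B$ fraction of the offers. After a market, the DM may leave the row to play one of $B$ lotteries. A lottery is worth $r$, rejoins the row $r$ markets later, and requires $d$ random labels from the pool. Shopping in the market spoils about a $d/B$ fraction of the lottery, so for $B\approx rd$ it gains her nothing. The prophet pays no such price, because he knows whether a lottery will win. The lotteries of $r$ consecutive markets run in parallel, so the width is $k=rB$ and the gap is $k+B\approx k+\sqrt{kd}$.

**Results: A Guarantee of the Same Order.** On a graph with $n$ nodes and arbitrary capacities, the gap is at most
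$$k+16\sqrt{kd}+O\big((d+\log n)\log n\big)$$
(Theorem 4). This bound concerns the optimal online algorithm, and we make no claim about running time. For graphs of size polynomial in $k$ and $1\le d\le k/\log^2k$, it shows that the worst gap is $k+\Theta(\sqrt{kd})$ (Corollary 5). For $d=0$ the bound is $k+O(\log^2n)$, so on such graphs the square-root term is caused by the labels.

**Results: One Focal Path.** For $k=d=1$ we give an instance whose gap approaches $5/2$ (Theorem 2). The optimal competitive ratio in this case thus lies between $1/3$ and $2/5$.

### 1.1 Related Work

The closest work is [CO24], and we know of no published improvement to its bounds for labeled graphs. We take two ideas from it. One is the use of rare jackpots on parallel branches. The other is to sample the prophet's decision at a node given the values seen there, and to control label conflicts by a union bound. The second idea comes from online contention resolution [FSZ21, EFGT22].

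Width one already contains combinatorial auctions with bundles of size $d$. For these auctions the gap is at most $d+1$ [CCFPW22]. It can be $\Omega(d/\log d)$ [MSV23], even with single-minded buyers [FPT26], so a term nearly linear in $d$ is unavoidable in Theorem 4. Those constructions give nothing for constant $d$ as $k$ grows. Baek and Ma [BM19] study interval constraints together with a matroid, which is related to the case of one focal path.

Our lotteries use lines over a finite field as a standard source of pairwise independence. Affine planes appear in a different way in the hard instances of [MMZ24]. The proof of Theorem 4 takes a union bound over coarse descriptions of a path, a familiar device in percolation, together with a concentration inequality from [BLM00].

## 2 Model

We use the model of [CO24]. The graph is directed and acyclic, may have parallel edges, and has $n$ nodes, each lying on an $s,t$-path. Edge $e$ has a random value $w_e\ge0$. Let $\omega_u$ be the vector of values on the edges leaving $u$. The DM knows all distributions and observes $\omega_u$ when she reaches $u$.

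**Correlation.** The vectors $\omega_u$ are independent. The coordinates of a single vector may be correlated.

**Edge Labels.** Edge $e$ has a set $L_e$ of at most $d$ labels, and label $\ell$ has an integer capacity $c_\ell\ge1$. A path is feasible if it contains at most $c_\ell$ edges with label $\ell$, for every $\ell$. Every labeled edge has an unlabeled parallel edge. In our constructions these parallel edges have value $0$, and we do not list them.

Let $OPT$ be the largest value of a feasible $s,t$-path, and let $ON$ be the largest expected value of an online algorithm. The gap is $\mathbb E(OPT)/ON$.

**Path Covering.** Write $u\preceq v$ if $v$ is reachable from $u$, and $u\prec v$ if moreover $u\neq v$. Let $[a,b]=\{v:a\preceq v\preceq b\}$. If $u\preceq v$, the DM can walk from $u$ to $v$ without using labels. An antichain is a set of pairwise incomparable nodes. The width is the least number of $s,t$-paths that cover all nodes.

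**Theorem 1** (Dilworth [D50]). *A finite partial order whose largest antichain has size $k$ can be partitioned into $k$ chains.*

## 3 Width 1 Graphs with One Label

We begin with a small example in which hindsight lets the prophet spend a label that the DM gains nothing by spending.

**Theorem 2.** *For every $k\ge1$ there are instances of width $k$, with a single label of capacity $1$, whose gap is arbitrarily close to $k+3/2$. In particular, for $k=d=1$ no algorithm is better than $2/5$-competitive.*

*Proof.* Take a path $s,1,\dots,T+1,t$ of unlabeled edges of value $0$, and call the label red. Add the following edges, with independent values:

- for $i\le T$, a red edge from $s$ to $i$ of value $(1-q)^{T+1-i}$;
- for $i\le T$, an unlabeled bypass from $i$ to $t$, of value $1$ with probability $q$ and $0$ otherwise;
- a red edge from $T+1$ to $t$, of value $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise.

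If the DM takes no red edge at $s$, she can collect either one bypass or the last red edge, so she gets at most $1$ in expectation. If she takes the red edge to $i$, she can afterwards collect only a bypass. One is available with probability $1-(1-q)^{T+1-i}$, so her total is again at most $1$. Hence $ON=1$.

The prophet takes the value $1/\varepsilon$ when it appears. Otherwise he takes the red edge to the last node with a positive bypass, and then that bypass. Therefore
$$\mathbb E(OPT)\ge 1+(1-\varepsilon)\sum_{j=1}^Tq(1-q)^{j-1}\big(1+(1-q)^j\big).$$
As $T\to\infty$ and $\varepsilon\to0$, the right side tends to $2+\frac{1-q}{2-q}$. This tends to $5/2$ as $q\to0$.

For general $k$, add $k-1$ nodes. Each has a zero edge from $s$ and an unlabeled edge to $t$ of value $1/\varepsilon$ with probability $\varepsilon$. The width becomes $k$ and $ON$ remains $1$. As $\varepsilon\to0$, the prophet gains an additional $k-1$. ∎

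## 4 General Graphs: The Square-Root Barrier

This section proves our main result.

**Theorem 3.** *Let $d\ge1$ and $1\le r\le k$ be integers, and put*
$$B=\min\{(r-1)d+1,\ \lfloor k/r\rfloor\}.$$
*For every $\delta\in(0,1)$ there is an instance of width $k$, with at most $d$ labels per edge and unit capacities, whose gap is at least $k+B-\delta$. Its size is polynomial in $k$, $d$ and $1/\delta$.*

The bounds in the introduction follow by choosing $r$.

- For $d=1$, take $r=\lfloor\sqrt k\rfloor$. Then $B=\lfloor\sqrt k\rfloor$.
- For any $d$, take $r=\lceil\sqrt{k/d}\rceil$. Then $(r-1)d\ge\sqrt{kd}-d$ and $k/r\ge k/(\sqrt{k/d}+1)\ge\sqrt{kd}-d$. Hence $B>\sqrt{kd}-d-1$.
- For $d\le k$, take $r=1$ if $\sqrt{kd}\le6$. Otherwise take $r=\lceil\sqrt{k/d}\rceil+1\le3\sqrt{k/d}$, which gives $B\ge\lfloor\sqrt{kd}/3\rfloor$. In both cases $B\ge\sqrt{kd}/6$.

**Construction.** Let $\gamma=\delta/(8k)$ and $N=\lceil k/\gamma\rceil$. Let $m$ be the least prime with $m\ge\max\{d,k/\gamma^2\}$. Unless stated otherwise, an edge is unlabeled and has value $0$.

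There are *hubs* $s=a_1,a_2,\dots,a_{N+1}=t$. For each $g\le N$, a *market* leads from $a_g$ to a node $b_g$, and an edge leads from $b_g$ to $a_{g+1}$. Market $g$ has its own pool of $m$ labels of capacity $1$, which we identify with the field $\mathbb F_m$.

```
a_g ==[market g]==> b_g --> a_{g+1} ==> ... --> a_{g+r}
                     |                             ^
                     +------> B lottery nodes -----+
```

*Markets.* A market consists of $m^2$ stages in series. A stage has an entry node, $B$ *stalls*, and an exit node, which is the entry of the next stage. The entry has an edge to every stall. Every stall has $m$ parallel edges to the exit, one for each label in the pool. Each stall is independently *open* with probability $q=1/(mB)$. Its $m$ labeled edges all have value $B/m$ if it is open, and $0$ otherwise.

*Lotteries.* For each $g\le N+1-r$ there are $B$ *lottery nodes*, each with an edge from $b_g$. For every $(\alpha,\beta)\in\mathbb F_m^2$, a lottery node has an edge to $a_{g+r}$ carrying the labels
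$$\{\alpha+i\beta:\ i=0,\dots,d-1\}$$
from the pool of market $g$. Each lottery independently *wins* with probability $\varepsilon$. If it wins, one of these edges, chosen uniformly, has value $r/\varepsilon$. All its other edges have value $0$.

*Outside lotteries.* There are $k-rB$ further lottery nodes. Each has an edge from $s$ and an unlabeled edge to $t$. The latter has value $N/\varepsilon$ if the lottery wins, which again happens independently with probability $\varepsilon$.

We set $\varepsilon=\gamma/M$, where $M$ is the total number of lottery nodes. The graph has $O(Nm^2k)$ nodes and polynomially many edges.

**Lemma 1.** *The graph has width $k$.*

*Proof.* For $\rho\le r$ and $j\le B$, consider a path that goes to $a_\rho$ and then visits markets $\rho,\rho+r,\rho+2r,\dots$. In each of them it uses stall $j$ of every stage, and it leaves through lottery $j$. When a market has no lotteries, the path continues to $t$ arbitrarily. These $rB$ paths, together with one path for each outside lottery, cover all nodes.

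Conversely, the lotteries of markets $1,\dots,r$ exist because $N\ge2r$. Together with the outside lotteries they form an antichain of size $k$. ∎

**Lemma 2.** $ON\le(1+\gamma)N$.

*Proof.* All edges leaving $s$ have value $0$, so the DM makes her first choice without information. An outside lottery yields $N$ in expectation. Suppose then that she enters the first market.

Split her walk into rounds, each leading from a hub to the next hub she visits. A round that starts at $a_g$ *advances* by $1$ if it uses the edge $(b_g,a_{g+1})$, and by $r$ if it uses a lottery. There are at most $N$ rounds, and their advances sum to $N$.

Condition on the history before a round. In each stage the DM chooses one stall before learning whether it is open. The number $Z$ of open stalls she visits is therefore binomial with parameters $m^2$ and $q$, whatever her strategy. Let $fm$ be the number of positive edges she takes in the market. Then $f\le Z/m$, she earns $Bf$ in the market, and these edges use $fm$ distinct labels.

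If she continues directly to $a_{g+1}$, the round yields $Bf\le1+(Bf-1)^+$.

Suppose instead that she enters a lottery. Its outcome is independent of everything she has seen. Given that it wins, let $H$ count the indices $i$ for which $\alpha+i\beta$ is one of those $fm$ labels. The $d$ elements $\alpha+i\beta$ are uniform and pairwise independent, so
$$\mathbb E(H)=df,\qquad \mathbb E(H^2)=df+d(d-1)f^2 .$$
By Cauchy–Schwarz, the winning edge is infeasible with probability at least
$$\phi(f)=\frac{df}{1+(d-1)f}.$$
For $f\le1/B$, the denominator is at most $(B+d-1)/B\le rd/B$, so $r\phi(f)\ge Bf$. Since $\phi$ is increasing, $r\phi(f)\ge\min\{Bf,1\}$ for all $f$. Given the outcome of the market, the round thus yields in expectation at most
$$Bf+r\big(1-\phi(f)\big)\le r+(Bf-1)^+ .$$

In both cases, the expected value of the round exceeds its expected advance by at most $\mathbb E\big((BZ/m-1)^+\big)$. The variable $BZ/m$ has mean $1$ and variance at most $B/m\le\gamma^2$, so this excess is at most $\gamma$. Summing over the rounds proves the lemma. ∎

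**Lemma 3.** $\mathbb E(OPT)\ge(1-\gamma)(1-2\gamma)(k+B)N$.

*Proof.* If exactly one lottery wins, the prophet walks to it along unlabeled edges and takes its prize. A given lottery is the only winner with probability $\varepsilon(1-\varepsilon)^{M-1}\ge(1-\gamma)\varepsilon$. These events contribute at least $1-\gamma$ times
$$(N+1-r)Br+(k-rB)N\ \ge\ kN-k^2\ \ge\ (1-\gamma)kN .$$

With probability at least $1-\gamma$, independently of the stalls, no lottery wins. The prophet then crosses every market. In each stage that has an open stall he takes a positive edge with a fresh label, until the pool is exhausted.

Let $Z'$ be the number of such stages in one market. A stage has an open stall with probability $1-(1-q)^B\in[1/m-1/m^2,\,1/m]$. Hence $m-1\le\mathbb E(Z')\le m$ and $\operatorname{Var}(Z')\le m$. It follows that
$$\mathbb E\big(\min\{Z',m\}\big)\ge\mathbb E(Z')-\sqrt{\operatorname{Var}(Z')}\ge m-1-\sqrt m\ge(1-2\gamma)m .$$
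Each market therefore yields at least $(1-2\gamma)B$ in expectation. Adding the two contributions gives the claim. ∎

*Proof of Theorem 3.* The width is $k$ by Lemma 1. By Lemmas 2 and 3, the gap is at least
$$\frac{(1-\gamma)(1-2\gamma)}{1+\gamma}(k+B)\ge(1-4\gamma)(k+B)\ge k+B-\delta,$$
where the last step uses $B\le k$. ∎

## 5 General Graphs: A Guarantee of the Same Order

**Theorem 4.** *Every instance with $n$ nodes, width $k$, at most $d\ge0$ labels per edge and arbitrary capacities satisfies*
$$\mathbb E(OPT)\le\Big(k+16\sqrt{kd}+O\big((d+\log n)\log n\big)\Big)\cdot ON ,$$
*where the implicit constant is absolute.*

The proof balances two strategies around a threshold $X\approx\sqrt{kd}$. Where the prophet passes through a part of the graph of width at least $X$, the DM can take an edge and then move to one of $X$ incomparable nodes at random. This makes it unlikely that she will later need the labels she has spent, and it adds about $kd/X$ to the gap. Where the prophet collects many edges in a part of width less than $X$, concentration shows that fresh values are about as good there. The DM can commit to those parts in advance, which adds $O(X)$ to the gap.

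We first give a routing algorithm that implements both strategies, and then apply it twice.

### 5.1 Routing a Plan

**Moves and Plans.** A *move* from $u$ is a pair $(e,S)$, where $e=(u,u')$ is an edge and $S$ is a nonempty antichain with $u'\preceq v$ for all $v\in S$. It stands for taking $e$ and then walking along unlabeled edges to a uniformly random node of $S$.

A *plan* specifies, for each node $u$, a function $\pi_u$ of all the values, which is either empty or a move from $u$. Let $z(e,S)$ be the probability that the plan contains the move $(e,S)$. The *value* $W$ of the plan is the expected total value of the edges in its moves. The *load* of a label $\ell$ is $\sum_{(e,S):\,\ell\in L_e}z(e,S)$.

**Supporting Flows.** Form an auxiliary acyclic multigraph on the same nodes. It has an *idle arc* $(u,v)$ whenever $u\prec v$. It also has a *move arc* $(u,v)$ for every move $(e,S)$ from $u$ and every $v\in S$.

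An $s,t$-flow in this multigraph *supports* the plan if each move arc of $(e,S)$ carries exactly $z(e,S)/|S|$. We write $F(v)$ for the flow through $v$ and $\Phi=F(s)$ for the size of the flow. Adding a unit of flow along a path of idle arcs preserves support and increases $\Phi$ by $1$.

Call a sequence of moves $(e_1,S_1),(e_2,S_2),\dots$ *linked* if the tail of $e_{i+1}$ is reachable from every node of $S_i$. A linked sequence defines a unit flow, which splits equally over each $S_i$ and uses idle arcs between moves. Averaging these flows gives the following fact.

> $(\ast)$ If in every realization the moves of the plan can be split into at most $\Psi$ linked sequences, where $\Psi$ may be random, then the plan has a supporting flow of size $\mathbb E(\Psi)$.

**Lemma 4.** *Let $\kappa,\lambda>0$. Suppose that a plan of value $W$ has a supporting flow of size $\Phi$ such that:*

1. *$F(u)\ge1$ whenever $\pi_u$ is nonempty with positive probability;*
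2. *every move with $z(e,S)>0$ has either $S=\{t\}$ or $F(v)\ge\kappa/|S|$ for all $v\in S$;*
3. *every label $\ell$ has load at most $\lambda c_\ell$.*

*Then $ON\ge(1-d\lambda/\kappa)\,W/\Phi$.*

**Algorithm.** The DM makes a sequence of *stops*, beginning at $s$, and ignores the values she sees between stops.

At a stop $u\ne t$ where the plan can be nonempty, with probability $1/F(u)$ she draws a copy of $\pi_u$ from its conditional distribution given $\omega_u$. If she obtains a move $(e,S)$, she *attempts* it. The attempt is *blocked* if some $\ell\in L_e$ has already appeared in at least $c_\ell$ attempts. She takes $e$ if the attempt is not blocked, and an unlabeled parallel edge if it is. In both cases she then walks along unlabeled edges to a uniformly random node of $S$, which is her next stop.

If she makes no attempt at $u$, she picks an idle arc leaving $u$ with probability proportional to its flow. She walks along unlabeled edges to its endpoint and stops there. The resulting path is always feasible.

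*Proof of Lemma 4.* The choice of the next stop depends only on $\omega_u$ and fresh coins, and not on blocking. The stops therefore form a Markov chain. It leaves $u$ along each arc with probability equal to the flow on that arc divided by $F(u)$. Consequently it stops at $u$ with probability $F(u)/\Phi$.

Fix $u\neq t$ with $F(u)>0$. Let $h(v)$ be the probability that the chain started at $v$ stops at $u$, with $h(u)=1$ and $h(t)=0$. The chain stops at no more than one node of an antichain $S$. Hence
$$\sum_{v\in S}F(v)h(v)\le F(u),$$
where nodes without flow are omitted. By condition 2, every move of the plan satisfies
$$\frac1{|S|}\sum_{v\in S}h(v)\le\frac{F(u)}{\kappa}.$$

Let $K_\ell$ be the number of attempts with label $\ell$ made before the stop at $u$. A move $(e,S)$ is attempted with probability $z(e,S)/\Phi$. By the Markov property and condition 3,
$$\mathbb E\big(K_\ell\cdot\mathbf 1\{\text{stop at }u\}\big)=\sum_{(e,S):\,\ell\in L_e}\frac{z(e,S)}{\Phi}\cdot\frac1{|S|}\sum_{v\in S}h(v)\le\frac{\lambda c_\ell}{\kappa}\cdot\frac{F(u)}{\Phi}.$$
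Given a stop at $u$, Markov's inequality yields $\mathbb P(K_\ell\ge c_\ell)\le\lambda/\kappa$. Any fixed edge leaving $u$ is thus blocked with conditional probability at most $d\lambda/\kappa$.

Reaching $u$, and the history up to that moment, are independent of $\omega_u$ and of the coins used at $u$. So the expected value collected at $u$ is at least
$$\frac{F(u)}{\Phi}\cdot\Big(1-\frac{d\lambda}{\kappa}\Big)\cdot\frac1{F(u)}$$
times the contribution of $\pi_u$ to $W$. Summing over $u$ completes the proof. ∎

### 5.2 Splitting the Prophet's Path

At any single node $u$, the DM can walk to $u$ without using labels and take the best edge there. Hence
$$\mathbb E\Big(\max_{e\text{ leaving }u}w_e\Big)\le ON. \tag{1}$$
We may therefore assume $0<ON<\infty$, since otherwise the theorem is trivial. Set
$$J=\lceil2\log_2n\rceil,\qquad Q=\lceil10\log_2n\rceil,\qquad X=2d+2+\lfloor\sqrt{kd}/4\rfloor,\qquad \theta_j=2^j\,ON/n .$$
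Note that $n\cdot ON\le\theta_J<2n\cdot ON$. An edge is *small* if its value is below $\theta_0$, and *large* if its value is at least $\theta_J$. Every other edge has a *class*, the index $j\in\{0,\dots,J-1\}$ with $\theta_j\le w_e<2\theta_j$.

**Segments.** Let $P$ be the prophet's path, with ties broken by a fixed rule. Put $p_0=s$. Let $p_{i+1}$ be the first node of $P$ after $p_i$ for which $[p_i,p_{i+1}]$ contains an antichain of size $X$. If there is no such node, put $p_{i+1}=t$.

For $p_i\ne t$, *segment* $i$ is the part of $P$ from $p_i$ to $p_{i+1}$. Its *core* is $[p_i,p_{i+1}^-]$, where $p^-_{i+1}$ is the predecessor of $p_{i+1}$ on $P$. By construction, no core contains an antichain of size $X$.

**Groups.** In each segment, set the last edge aside. For each class, divide the remaining edges of that class into consecutive *groups* of exactly $Q$ edges, leaving fewer than $Q$ over. Both endpoints of a grouped edge lie in the core.

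An edge of $P$ that is neither small nor grouped is *loose*. Apart from large edges, each segment has at most $(Q-1)J+1\le QJ$ loose edges.

Let $OPT_{\rm loose}$ and $OPT_{\rm group}$ be the total values of the loose and the grouped edges. The small edges of $P$ are worth at most $ON$ in total, so
$$OPT\le ON+OPT_{\rm loose}+OPT_{\rm group}. \tag{2}$$

**Lemma 5.** $\mathbb E(OPT_{\rm loose})\le(1+2d/X)(k+2QJ+1)\cdot ON$.

*Proof.* We turn every loose edge into a move. A large edge $e$ becomes $(e,\{t\})$. Any other loose edge $e$ in segment $i$ becomes $(e,S_i)$, where $S_i$ is an antichain of size $X$ in $[p_{i+1},p_{i+2}]$. If no such antichain exists, then $p_{i+2}=t$, and we put $S_i=\{t\}$.

This plan has value $\mathbb E(OPT_{\rm loose})$. Since $P$ is feasible, it satisfies condition 3 of Lemma 4 with $\lambda=1$.

Each large edge forms a linked sequence by itself. By (1) and Markov's inequality, the expected number of large edges on $P$ is at most $1$. Every other move from segment $i$ ends at nodes from which $p_{i+2}$ is reachable. So we obtain a linked sequence by taking at most one such move from each even segment, and likewise from each odd segment. In total, $2QJ$ sequences suffice for these moves.

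By $(\ast)$, the plan has a supporting flow of size at most $2QJ+1$. Add $k$ idle paths that cover all nodes. Now $F(v)\ge1$ everywhere, so conditions 1 and 2 hold with $\kappa=X$. Lemma 4 gives the claim, because $(1-d/X)^{-1}\le1+2d/X$ for $X\ge2d$. ∎

### 5.3 The Grouped Edges

A *skeleton* $\Sigma$ of length $g\ge1$ is a sequence of node pairs $(x_1,y_1),\dots,(x_g,y_g)$, called *frames*, with
$$x_1\prec y_1\preceq x_2\prec y_2\preceq\dots\preceq x_g\prec y_g .$$
An edge *fits* the frame $(x,y)$ if both its endpoints lie in $[x,y]$. An edge fits at most one frame of a skeleton.

For a class $j$ and a realization of the values, call a set of edges *$(j,\Sigma)$-admissible* if:

- its edges have class $j$ and distinct tails;
- it respects all capacities;
- each of its edges fits a frame, and at most $Q$ of them fit any one frame.

Let $Y_{j,\Sigma}\le gQ$ be the largest size of such a set. A realization is *typical* if, for every $j$ and every skeleton $\Sigma$ of any length $g$,
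$$Y_{j,\Sigma}=gQ\quad\Longrightarrow\quad\mathbb E(Y_{j,\Sigma})\ge gQ/4 .$$

**Lemma 6.** *A realization is typical with probability at least $1-n^{-2}$.*

*Proof.* We use the following inequality for self-bounding functions [BLM00]. Let $Y\ge0$ be a function of independent variables $\omega_u$. Suppose there are functions $Y^{(u)}$, not depending on $\omega_u$, with $0\le Y-Y^{(u)}\le1$ and $\sum_u(Y-Y^{(u)})\le Y$. Then
$$\ln\mathbb E\big(e^{\tau(Y-\mathbb E(Y))}\big)\le(e^\tau-\tau-1)\,\mathbb E(Y)\qquad\text{for all real }\tau .$$
Taking $\tau=\ln2$ gives $\mathbb E(2^Y)\le e^{\mathbb E(Y)}$.

For $Y=Y_{j,\Sigma}$, let $Y^{(u)}$ be the largest size of an admissible set with no edge leaving $u$. Subsets of admissible sets are admissible, and an admissible set has at most one edge leaving $u$. Thus $0\le Y-Y^{(u)}\le1$. The difference can be positive only at the $Y$ tails of a fixed largest set, so the hypotheses hold.

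If $\mathbb E(Y)<gQ/4$, it follows that
$$\mathbb P(Y=gQ)\le(e^{1/4}/2)^{gQ}\le2^{-0.6gQ}\le n^{-6g}.$$
There are at most $n^{2g}$ skeletons of length $g$. A union bound shows that a realization is atypical with probability at most $J\sum_{g\ge1}n^{-4g}\le2Jn^{-4}\le n^{-2}$. ∎

**Lemma 7.** *In every typical realization, $OPT_{\rm group}\le32(X+QJ+2dJ)\cdot ON$.*

*Proof.* Fix a typical realization $\omega^*$, together with its path $P^*$, its cores and its groups. From now on these are deterministic objects. Let $G^*$ be the value of $OPT_{\rm group}$ at $\omega^*$.

Suppose that class $j$ has $g_j\ge1$ groups. We ignore classes without groups. Give each group the frame that runs from the tail of its first edge to the head of its last edge. These frames form a skeleton $\Sigma_j$. At $\omega^*$, the grouped edges of class $j$ are an admissible set of size $g_jQ$. Typicality gives $\mathbb E(Y_{j,\Sigma_j})\ge g_jQ/4$.

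We now define a plan for fresh values. For each $j$, choose a largest $(j,\Sigma_j)$-admissible set $I_j$. Among the edges of $\bigcup_jI_j$ that leave a given node, keep only the one of highest class. A kept edge $e\in I_j$ that fits the frame $(x,y)$ of $\Sigma_j$ becomes the move $(e,\{y\})$.

The edges competing at a node have distinct classes, and $\sum_{i\le j}\theta_i<2\theta_j$. The value of the plan therefore satisfies
$$W\ge\frac12\sum_j\theta_j\,\mathbb E(Y_{j,\Sigma_j})\ge\frac18\sum_j\theta_jg_jQ\ge\frac{G^*}{16}.$$
Each $I_j$ respects the capacities, so condition 3 of Lemma 4 holds with $\lambda=J$.

We build the supporting flow in three steps.

1. Moves of one class taken from different frames are linked. Hence $Q$ sequences per class suffice, and $(\ast)$ gives a supporting flow of size at most $QJ$.
2. By Theorem 1, each core is a union of at most $X-1$ chains. Every node of a core precedes every node of the next core. We can thus add $X-1$ idle paths that cover all cores. Every move starts in a core, so condition 1 holds.
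3. We add $2dJ+1$ copies of the idle path through all nodes of $P^*$. Every move ends on $P^*$, so condition 2 holds with $\kappa=2dJ+1$.

The resulting flow has size at most $X+QJ+2dJ$, and $d\lambda/\kappa\le1/2$. Lemma 4 gives
$$ON\ge\frac{G^*}{32(X+QJ+2dJ)}.\qquad∎$$

### 5.4 Proof of Theorem 4 and Tightness

*Proof of Theorem 4.* In every realization, $OPT_{\rm group}\le n\theta_J\le2n^2\cdot ON$. By Lemma 6, atypical realizations contribute at most $2\cdot ON$ to its expectation. Combining (2) with Lemmas 5 and 7 yields
$$\frac{\mathbb E(OPT)}{ON}\le3+\Big(1+\frac{2d}X\Big)(k+2QJ+1)+32(X+QJ+2dJ).$$
Our choice of $X$ gives $2d/X\le1$, $2dk/X\le8\sqrt{kd}$, and $32X\le8\sqrt{kd}+64d+64$. The terms not yet accounted for are $O(QJ+dJ)=O((d+\log n)\log n)$. ∎

**Corollary 5.** *Fix $C\ge10$. For sufficiently large $k$ and $1\le d\le k/\log^2k$, the supremum of the gap over instances of width $k$, with at most $d$ labels per edge and at most $k^C$ nodes, is $k+\Theta(\sqrt{kd})$. The implicit constants depend only on $C$.*

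*Proof.* With $\delta=1/2$ and $d\le k$, the construction of Section 4 has $N=O(k^2)$ and $m=O(k^3)$, and hence $O(k^9)$ nodes. For a suitable $r$, its gap is at least $k+B/2\ge k+\sqrt{kd}/12$. In the other direction, $(d+\log n)\log n=O(\sqrt{kd})$ in the stated range, so Theorem 4 applies. ∎

## 6 Discussion

On polynomial-size graphs with $1\le d\le k/\log^2k$, the factor $k(d+2)$ of Cristi and Oren can be improved to $k+O(\sqrt{kd})$, and the order of the second term cannot be improved. Three questions remain open.

- **The constant.** When $d$ is much smaller than $k/\log^2k$, our results place the coefficient of $\sqrt{kd}$ between $1-o(1)$ and $16+o(1)$ on polynomial-size graphs. We do not know whether the construction of Section 4 is asymptotically the worst case.
- **Very large graphs.** Theorem 4 depends on $n$ through the number of value classes and the union bound over skeletons. For fixed $d\ge1$, it matches Theorem 3 in order as long as $\log n=O(k^{1/4})$. We have not shown that $k+O(\sqrt{kd}+d)$ bounds the gap on graphs of unrestricted size.
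- **One path and one label.** The optimal competitive ratio for $k=d=1$ lies in $[1/3,\,2/5]$, and its exact value is unknown.
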